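# A Short Convergence Proof For An SPSA Based Actor-Critic Algorithm For Average Cost Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This article revisits Theorem 1 of (Abdulla & Bhatnagar, 2005), according to which the two-timescale actor-critic algorithm ACA-2 converges almost surely to a neighbourhood of the set of first-order optimal policies. We show that the theorem is false as printed, because the perturbation changes too quickly for the critic to follow it. We then correct the algorithm and give a short, self-contained convergence proof. The actor and critic recursions are retained, and the perturbations are held fixed over longer intervals. If a descent test that needs no further simulation is added, the original conclusion holds under exactly the original hypotheses. Without the test, it holds whenever the critical values of the average cost contain no interval, and in particular for all sufficiently smooth models. The proof uses no differential equations, and its only probabilistic tool is the convergence of $L^2$-bounded martingales.

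**Keywords**

Actor-critic algorithms, average cost, two timescale stochastic approximation, simultaneous perturbation, Hadamard matrices, common contraction norm.

## 1 Introduction

Actor-critic algorithms solve a Markov Decision Process (MDP) from simulated transitions. A fast recursion, the critic, evaluates the current policy while a slow one, the actor, improves it, see (Konda & Borkar, 1999). The actor can obtain its search direction from simultaneous perturbation stochastic approximation (SPSA), which is due to (Spall, 1992). Deterministic perturbations for SPSA were built from Hadamard matrices in (Bhatnagar *et al.*, 2003), and an SPSA based actor was used for discounted costs in (Bhatnagar & Kumar, 2004).

The report (Abdulla & Bhatnagar, 2005), called AB below, treats the average cost. Its main theorem concerns a two-simulation algorithm, ACA-2, for compact action sets. The argument given there imports stability of the critic from (Konda & Borkar, 1999), tracking from (Bhatnagar & Kumar, 2004), cancellation of cross terms from (Bhatnagar *et al.*, 2003), and the projected ODE method from (Kushner & Clark, 1978).

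That theorem cannot be proved as it stands, since it fails for an MDP with one state and a linear cost. The perturbed policies keep jumping by a fixed amount while the steps of the critic tend to zero, so the tracking statement (Lemma 2 of AB) is false. There is also a second obstruction: perturbations that are built separately for each state need not be orthogonal across states.

We remove both obstructions by changing the perturbation sequence, and prove convergence using none of the results listed above. The proof has three steps. An explicit norm makes the mean critic step a contraction under all policies at once. A change of variables then gives boundedness and tracking of the critic together. Finally, a one-dimensional comparison gives a descent inequality for the average cost.

Several ingredients have precedents. Perturbed parameters are held fixed over growing intervals in (Bhatnagar & Borkar, 1997). A contraction seminorm for average reward problems with finitely many actions is constructed in (Chen *et al.*, 2026). Ours is given by a closed formula, with weights like those that (Tseng, 1990) uses for shortest path problems. The change of variables is an instance of the perturbed state method (cf. (Kushner & Yin, 2003)), and the comparison is the recursion of (Lindley, 1952). The use of non-critical levels as barriers is standard, see (Benaïm, 1999) and (Bolte *et al.*, 2024). Our descent test is a sufficient decrease rule of the kind used in direct search (cf. (Kolda *et al.*, 2003)).

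In §2 we recall the setting and the claim of AB. The perturbations are constructed in §3 and the corrected algorithms are stated in §4. The convergence proof occupies §5, the counterexamples are in §6, and §7 concludes.

## 2 Framework and Basic Recursions

The state space is $S=\{0,\dots,s-1\}$, with reference state $0$. The action set $U(i)$ of state $i$ is a product of $N_i$ nondegenerate compact intervals. A stationary policy $\pi=(\pi_i,\ i\in S)$ is thus a point of the box $U=\prod_i U(i)\subset\mathbb R^N$, where $N=\sum_i N_i$. The letters $\alpha,\beta$ index its $N$ scalar coordinates. We write $\Gamma$ for coordinatewise projection onto $U$, and measure distances in $U$ with the maximum norm $|\cdot|$.

Let $p(i,a,j)$ and $K(i,a,j)$ be the transition probabilities and costs. As in AB, the matrix $P_\pi=(p(i,\pi_i,j))_{i,j}$ is irreducible for every $\pi\in U$, and the following holds throughout.

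**Assumption (A):** The functions $p(i,\cdot,j)$ and $K(i,\cdot,j)$ are of class $C^1$ on $U(i)$.

Let $e_i$ denote the unit vectors and $\mathbf 1$ the vector of ones, and put
$$A_\pi=I-P_\pi+\mathbf 1e_0^T,\qquad \bar K_\pi(i)=\sum_j p(i,\pi_i,j)K(i,\pi_i,j).$$
The differential cost $h_\pi$ and the average cost $\lambda(\pi)$ are given by the Poisson equation
$$A_\pi h_\pi=\bar K_\pi,\qquad \lambda(\pi)=h_\pi(0).\tag{1}$$
Set $G_\pi(i)=h_\pi(i)+h_\pi(0)$. For a coordinate $\alpha$ that belongs to state $i$, set $v_\alpha(\pi)=\partial_\alpha G_\pi(i)$. The target set in AB consists of the rest points of the projected flow of $-v$. It and its neighbourhoods are
$$M=\{\pi\in U:\Gamma(\pi-v(\pi))=\pi\},\qquad M^\eta=\{\pi\in U:\operatorname{dist}(\pi,M)<\eta\}.$$

Fix $\delta>0$, an integer $L\ge1$, and positive step-sizes such that
$$\sum_n b(n)=\sum_n c(n)=\infty,\qquad \sum_n\big(b(n)^2+c(n)^2\big)<\infty,\qquad c(n)=o(b(n)).$$
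Given perturbations $\Delta(n)\in\{\pm1\}^N$, let $\pi^\pm(n)=\Gamma(\pi(n)\pm\delta\Delta(n))$. For $nL\le m<(n+1)L$ and $i\in S$, the two critics are updated by
$$h_i^\pm(m+1)=h_i^\pm(m)+b(n)\big(K(i,\pi_i^\pm(n),Y)+h_Y^\pm(m)-h_0^\pm(m)-h_i^\pm(m)\big),\tag{2}$$
where $Y$ is each time a fresh sample from $p(i,\pi_i^\pm(n),\cdot)$. The actor is updated by
$$\pi(n+1)=\Gamma\big(\pi(n)-c(n)g(n)\big),\qquad g_\alpha(n)=\frac{(h_i^++h_0^+-h_i^--h_0^-)(nL)}{2\delta\Delta_\alpha(n)},\tag{3}$$
where $\alpha$ belongs to state $i$.

ACA-2 is (2)-(3) with the following perturbations. Each state has its own Hadamard matrix, and moves cyclically to the next row at every $n$. Theorem 1 of AB claims that, for every $\eta>0$ and all sufficiently small $\delta$, these iterates converge to $M^\eta$ with probability 1.

## 3 Construction for Held Perturbation Sequences $\Delta(n)$

Choose $N$ distinct columns of a single Hadamard matrix of order $d\ge N$. Let $\Delta^{(1)},\dots,\Delta^{(d)}\in\{\pm1\}^N$ be the rows of the resulting array. Then
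$$\sum_{j=1}^d\Delta^{(j)}_\alpha\Delta^{(j)}_\beta=0\qquad(\alpha\ne\beta),\tag{4}$$
even when $\alpha$ and $\beta$ belong to different states.

The *duration* of a set of indices is the sum of $c(n)$ over that set. We divide the indices into consecutive *sweeps*. A sweep that begins at $n_0$ has the parameter
$$\tau=\sup_{n\ge n_0}\sqrt{c(n)/b(n)}$$
and consists of $d$ consecutive *holds*. During the $j$-th hold we take $\Delta(n)=\Delta^{(j)}$. A hold ends as soon as its duration is at least $\tau$.

This schedule is deterministic, and $\tau\to0$ along successive sweeps. Within a sweep we have $c(n)\le\tau^2b(n)$, so every hold has duration $\tau+o(\tau)$.

Finally, put $T=\delta^{1/3}$ and group consecutive sweeps into *stages*. A stage ends with the first sweep that brings its duration to at least $T$. All but finitely many stages have duration in $[T,2T]$.

## 4 Algorithms using Held Perturbations

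In the names below, 'H' stands for held perturbations and 'D' for the descent test.

**ACA-2H**

Run (2)-(3) with the perturbations of §3. For this algorithm we use one further assumption.

**Assumption (S):** The set $\lambda(M)\subset\mathbb R$ has empty interior.

This holds if $M$ is countable. It also holds if $p$ and $K$ are of class $C^N$. Indeed, by Lemma 2 below, each point of $M$ is a critical point of $\lambda$ restricted to the relatively open face of $U$ that contains it. By (Morse, 1939), the critical values of a real $C^m$ function on an open subset of $\mathbb R^m$ form a null set. The role of such conditions in biased gradient search is discussed in (Tadić & Doucet, 2017).

**ACA-2HD**

Run ACA-2H, and apply the following test after each stage. Let $n'$ and $n''$ be the last indices of the first and last sweeps of the stage, respectively. If
$$h_0^+(n'L)-h_0^+(n''L)<T^2,\tag{5}$$
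*cancel* the stage, that is, reset $\pi(n''+1)$ to the policy with which the stage began. The critics and step-sizes are not reset.

The left side of (5) is the critic's estimate of the fall in average cost over the stage. The test needs no knowledge of $\eta$ or of the model. Assumption (S) is not required for this algorithm.

## 5 Convergence Analysis

We begin with two deterministic facts.

**Lemma 1** *There are a norm $\|\cdot\|$ on $\mathbb R^s$ and $\gamma\in(0,1)$ such that*
$$\|(I-bA_\pi)h\|\le(1-\gamma b)\|h\|\qquad\text{for all }h\in\mathbb R^s,\ \pi\in U,\ b\in[0,\tfrac12].$$

*Proof:* Let $B$ be a nonempty proper subset of $S$. Some state outside $B$ enters $B$ with positive probability under each of its actions, since otherwise some policy would make $S\setminus B$ closed. Start from $B=\{0\}$ and add one such state at a time. By compactness, this numbers the states so that, for some $\theta\in(0,\frac13]$,
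$$\sum_{l<i}p(i,a,l)\ge3\theta\qquad(i\ge1,\ a\in U(i)).$$
Define
$$[h]=\max_{i>j}\frac{|h_i-h_j|}{1-\theta^{i+j}},\qquad \gamma=\tfrac12\theta^{2s},\qquad \|h\|=[h]+\gamma|h_0|,$$
with $[h]=0$ if $s=1$. Let $h'=(I-bA_\pi)h$. For $i>j$,
$$h'_i-h'_j=(1-2b)(h_i-h_j)+b\sum_lP_\pi(i,l)(h_l-h_j)+b\sum_lP_\pi(j,l)(h_i-h_l).$$
Put $t=\theta^{i+j}$. Since $\sum_lP_\pi(i,l)\theta^{l+j}\ge3t$, we get
$$|h'_i-h'_j|\le\big((1-2b)(1-t)+b(1-3t)+b\big)[h]=(1-t-bt)[h].$$
As $t\ge2\gamma$, it follows that $[h']\le(1-2\gamma b)[h]$. Also $h'_0=(1-b)h_0+b((P_\pi h)_0-h_0)$, so $|h'_0|\le(1-b)|h_0|+b[h]$. Adding $\gamma$ times this bound to the bound on $[h']$ completes the proof. $\square$

In particular $A_\pi$ is invertible, so $h_\pi$, $G_\pi$ and $\lambda(\pi)$ are $C^1$ in $\pi$. The next computation is a form of the usual sensitivity formula for the average cost (cf. (Marbach & Tsitsiklis, 2001)).

**Lemma 2** *For all $\pi$ and $\alpha$, the number $v_\alpha(\pi)$ is a positive multiple of $\partial_\alpha\lambda(\pi)$.*

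*Proof:* Let $\alpha$ belong to state $i$. Only row $i$ of $A_\pi$ and of $\bar K_\pi$ depends on $\pi_\alpha$. Differentiating (1) therefore gives $\partial_\alpha h_\pi=\xi z$ for a scalar $\xi$, where $z=A_\pi^{-1}e_i$. That is,
$$z-P_\pi z+z_0\mathbf 1=e_i.$$
Multiplying by the stationary distribution $q$ of $P_\pi$ gives $z_0=q(i)>0$. For $j\ne i$ we then have $z_j=(P_\pi z)_j-z_0<\max_l z_l$. Hence $z_i=\max_lz_l>0$. Finally, $\partial_\alpha\lambda=\xi z_0$ and $v_\alpha=\xi(z_i+z_0)$. $\square$

Thus $M$ is the set of first-order points for minimizing $\lambda$ over $U$, and is nonempty. Moreover, the continuous function
$$\varphi(x)=\tfrac12\big\langle\nabla\lambda(x),\,x-\Gamma(x-v(x))\big\rangle$$
is nonnegative on $U$ and vanishes exactly on $M$.

We turn to the critic. Its error is $\epsilon(n)=\max_\pm\|h^\pm(nL)-h_{\pi^\pm(n)}\|$. The next lemma applies to any deterministic perturbation sequence.

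**Lemma 3** *With probability 1 the critics are bounded, and there are a random $B<\infty$ and a random sequence $r(n)\to0$ with the following property. If $n_0$ is large, $\Delta(n_0)=\dots=\Delta(n)$, and no reset occurs between $n_0$ and $n$, then*
$$\epsilon(n)\le B\prod_{l=n_0}^{n-1}(1-\gamma b(l))+r(n_0).$$

*Proof:* Fix a sign and omit it from $h^\pm$. With $n=\lfloor m/L\rfloor$ and $b_m=b(n)$, recursion (2) reads
$$h(m+1)=h(m)+b_m\big(\hat K_m-\hat A_mh(m)\big).$$
Here $\hat A_m$ and $\hat K_m$ are uniformly bounded. Their conditional means given the past are $A_m=A_{\pi^\pm(n)}$ and $\bar K_m=\bar K_{\pi^\pm(n)}$. Since $\sum b_m^2<\infty$, martingale convergence shows that, almost surely, the tails
$$E_m=\sum_{l\ge m}b_l(\hat A_l-A_l),\qquad f_m=\sum_{l\ge m}b_l(\hat K_l-\bar K_l)$$
exist and tend to zero. Fix such a sample path and put $y(m)=h(m)-E_mh(m)+f_m$. Substitution gives
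$$y(m+1)-y(m)=b_m\big(\bar K_m-A_mh(m)\big)-E_{m+1}\big(h(m+1)-h(m)\big).$$
Since $\|h(m)-y(m)\|=o(1)(1+\|y(m)\|)$, this becomes
$$y(m+1)=(I-b_mA_m)y(m)+b_m\bar K_m+o(b_m)(1+\|y(m)\|).\tag{6}$$
By Lemma 1, $\|y(m+1)\|\le(1-\gamma b_m/2)\|y(m)\|+O(b_m)$ for large $m$. Hence $y$ is bounded. So are $h$ and $g$, and $h(m)-y(m)\to0$.

Suppose that $\Delta(n+1)=\Delta(n)$ and there is no reset. Then (3) shows that $h_{\pi^\pm(n)}$ changes by $O(c(n))=o(b(n))$ in this step. Put $\tilde\epsilon(n)=\|y(nL)-h_{\pi^\pm(n)}\|$. Substitute $\bar K_m=A_mh_{\pi^\pm(n)}$ in (6) and apply Lemma 1 to the $L$ critic steps. This gives
$$\tilde\epsilon(n+1)\le(1-\gamma b(n))\tilde\epsilon(n)+\zeta_nb(n),\qquad 0\le\zeta_n\to0.$$
By induction,
$$\tilde\epsilon(n)\le\tilde\epsilon(n_0)\prod_{l=n_0}^{n-1}(1-\gamma b(l))+\gamma^{-1}\sup_{l\ge n_0}\zeta_l.$$
The lemma follows because $\tilde\epsilon$ is bounded and $h-y\to0$. $\square$

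For the rest of this section, fix a sample path on which Lemma 3 holds and use the perturbations of §3. On a hold we have $c(n)\le\tau^2b(n)$. Also $\sum_{n\ge n_0}b(n)\prod_{l=n_0}^{n-1}(1-\gamma b(l))\le1/\gamma$, by telescoping. Hence
$$\sum_{n\in\text{hold}}c(n)\epsilon(n)\le B\tau^2/\gamma+o(\tau)=o(\tau).\tag{7}$$
The sum of $b(n)$ over a hold is at least $1/\tau$, so Lemma 3 also gives
$$\epsilon(n)\to0\quad\text{along the last indices of the holds.}\tag{8}$$

From now on, $C>0$ and the constants in $O(\cdot)$ depend only on the MDP. The letter $\omega$ denotes a positive function of $\delta$ that depends only on the MDP and tends to $0$ with $\delta$. It may be enlarged from line to line. The symbol $o(\cdot)$ refers to $n\to\infty$ with $\delta$ and the sample path fixed, and 'late' means all but finitely many. We take $\delta$ smaller than $1$ and than every side of $U$.

**Lemma 4** *Let a late stage begin at the policy $x$ and end, before any reset, at $x'$. Then $x'$ and all iterates of the stage lie within $CT$ of $x$, and*
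$$\lambda(x')\le\lambda(x)-T\big(\varphi(x)-\omega\big).\tag{9}$$

*Proof:* Define the continuous functions
$$\rho_\beta(\pi)=\frac{\Gamma_\beta(\pi_\beta+\delta)-\Gamma_\beta(\pi_\beta-\delta)}{2\delta}\in[\tfrac12,1].$$
Then $\pi^+_\beta(n)-\pi^-_\beta(n)=2\delta\rho_\beta(\pi(n))\Delta_\beta(n)$, including at the boundary of $U$. Let $\alpha$ belong to state $i$. The mean value theorem and the uniform continuity of $\nabla G$ give
$$g_\alpha(n)=\sum_\beta\Delta_\alpha(n)\Delta_\beta(n)\,\rho_\beta(\pi(n))\,\partial_\beta G_{\pi(n)}(i)+O\big(\omega+\epsilon(n)/\delta\big).\tag{10}$$
In particular $|g(n)|=O(1+\epsilon(n)/\delta)$. By (7), the sum of $c(n)|g(n)|$ over a late stage is at most $CT$. This proves the first assertion.

Put $u(n)=g_\alpha(n)-\rho_\alpha(\pi(n))v_\alpha(x)$, and sum $c(n)u(n)$ over one sweep using (10). During the sweep $\pi(n)$ varies by $o(1)$, and each row is used for a duration $\tau+o(\tau)$. By (4), the terms with $\beta\ne\alpha$ contribute $o(\tau)$. By (7), so does the critic error. The term with $\beta=\alpha$ is within $\omega$ of $\rho_\alpha(\pi(n))v_\alpha(x)$, because $|\pi(n)-x|\le CT$.

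A late sweep therefore contributes at most $\omega$ times its duration, in absolute value. Part of a sweep contributes $o(1)$, since $u$ is bounded. Hence
$$\Big|\sum_{n\in J}c(n)u(n)\Big|\le\omega T\quad\text{for every terminal segment }J\text{ of a late stage.}\tag{11}$$

Now compare $\pi_\alpha(n)$ with the scalar sequence that starts the stage at $x_\alpha$ and obeys
$$z(n+1)=\Gamma_\alpha\big(z(n)-c(n)\rho_\alpha(\pi(n))v_\alpha(x)\big).$$
The map $\Gamma_\alpha$ is nondecreasing and 1-Lipschitz. So $D(n)=\pi_\alpha(n)-z(n)$ satisfies
$$\pm D(n+1)\le\max\{0,\ \pm D(n)\mp c(n)u(n)\}.$$
Iterating from $D=0$ and using (11) gives $|D|\le\omega T$ at the end of the stage. All steps of $z$ have the same direction, so they combine into a single projected step. Thus
$$\big|x'_\alpha-\Gamma_\alpha(x_\alpha-t_\alpha v_\alpha(x))\big|\le\omega T,\qquad t_\alpha=\sum_{n\in\text{stage}}c(n)\rho_\alpha(\pi(n))\ge T/2.$$

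Let $\sigma_\alpha$ be the distance from $x_\alpha$ to the endpoint towards which $-v_\alpha(x)$ points, with $\sigma_\alpha=0$ if $v_\alpha(x)=0$. Since $|x'-x|\le CT$, a first-order expansion and Lemma 2 give
$$\lambda(x')-\lambda(x)\le-\sum_\alpha|\partial_\alpha\lambda(x)|\min\{t_\alpha|v_\alpha(x)|,\sigma_\alpha\}+\omega T.$$
Each minimum is at least $\frac T2\min\{|v_\alpha(x)|,\sigma_\alpha\}$. The sum is therefore at least $T\varphi(x)$, which proves (9). $\square$

**Theorem 1** *Under Assumption (A), for every $\eta>0$ there is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, the iterates of ACA-2HD satisfy*
$$\pi(n)\in M^\eta\ \text{ for all sufficiently large }n,\quad\text{with probability 1.}$$
*Under Assumptions (A) and (S), the same holds for ACA-2H. In both cases $\delta_0$ depends only on $\eta$ and the MDP.*

*Proof:* Let stage $k$ begin at $x_k$ and end, before any reset, at $x'_k$. By compactness there is $\mu>0$ such that $\varphi\ge\mu$ on $U\setminus M^{\eta/3}$. Take $\delta$ so small that $\omega\le\mu/2$ and $CT\le\eta/3$. By Lemma 4 it suffices to show that $x_k\in M^{2\eta/3}$ for late $k$. The same lemma gives, for late $k$,
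$$x_k\notin M^{\eta/3}\ \Longrightarrow\ \lambda(x_k)-\lambda(x'_k)\ge\mu T/2.\tag{12}$$

**ACA-2HD.** By (1) and (8), the left side of (5) equals $\lambda(x_k)-\lambda(x'_k)+O(\delta)+o(1)$. Since $\delta=T^3$, the error is at most $T^2/2$ for small $\delta$ and late $k$.

A late stage that is not cancelled therefore lowers $\lambda$ by at least $T^2/2$, while a cancelled stage leaves it unchanged. As $\lambda$ is bounded, every late stage is cancelled. For such a stage, (5) gives $\lambda(x_k)-\lambda(x'_k)<3T^2/2$. If $3T\le\mu$, then (12) forces $x_k\in M^{\eta/3}$.

**ACA-2H.** Here $x_{k+1}=x'_k$. By (S), we can choose finitely many levels $\ell_0<\dots<\ell_R$ outside $\lambda(M)$, with $\lambda(U)\subset(\ell_0,\ell_R)$ and with gaps smaller than $\mu\eta/(6C)$. Each function $\varphi+|\lambda-\ell_j|$ is continuous and strictly positive on $U$. Take $\delta$ so small that $\omega$ lies below all their minima.

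If $\lambda(x_k)\le\ell_j<\lambda(x_{k+1})$ for a late $k$, then (9) and $T\le1$ give $\varphi(x_k)+|\lambda(x_k)-\ell_j|<\omega$, which is impossible. So levels are eventually crossed only downwards, and $\lambda(x_k)$ eventually stays in a single gap $(\ell_{j-1},\ell_j]$.

Suppose that $x_k\notin M^{2\eta/3}$ at some later $k$. Each stage moves the policy by at most $CT$. Hence (12) applies to at least $\eta/(3CT)$ consecutive stages, beginning with stage $k$. Together they lower $\lambda$ by at least $\mu\eta/(6C)$. This exceeds the length of the gap, a contradiction. $\square$

## 6 Counterexamples

### 6.1 Perturbations that Change at Every Update

**Proposition 1** *For every $L\ge1$ there is an MDP satisfying the hypotheses of AB on which the original ACA-2 has $\operatorname{dist}(\pi(n),M)\ge\frac12$ for all $n$ and all $\delta>0$. Hence Theorem 1 of AB is false.*

*Proof:* Take one state, $U=[-1,1]^3$, and the cost $K(0,a,0)=\kappa a^1$, where $a^1$ is the first coordinate of $a$ and $\kappa=1/(64L)$. Then $M=\{a:a^1=-1\}$. Start the actor and both critics at zero. Use the step-sizes of the experiments in AB,
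$$b(0)=c(0)=1,\qquad b(n)=n^{-2/3},\quad c(n)=1/n\quad(n\ge1).$$
For three coordinates, AB prescribes the three non-constant columns of the normalized Hadamard matrix of order 4. The first coordinate $\Delta^1(n)$ of the perturbation therefore has all its partial sums in $[-2,2]$.

By (3), the first coordinate of $g(n)$ is $D(n)\Delta^1(n)$, where $D(n)=(h^+-h^-)(nL)/\delta$. Recursion (2) becomes
$$h^\pm(m+1)=(1-b(n))h^\pm(m)+b(n)\,\kappa\,\pi^{\pm,1}(n).$$
Each critic step thus averages $(h^+-h^-)/\delta$ with a number in $[-2\kappa,2\kappa]$. Hence
$$|D(n)|\le2\kappa,\qquad |D(n+1)-D(n)|\le4\kappa Lb(n).$$
Put $w_n=c(n)D(n)$, so that $w_n\to0$. Since $c$ is nonincreasing and $\sum_n b(n)c(n)\le\frac72$,
$$\sum_n|w_{n+1}-w_n|\le2\kappa+14\kappa L\le\tfrac14.$$
Summation by parts now gives $|\sum_{n\le m}w_n\Delta^1(n)|\le\frac12$ for every $m$. So the projection in (3) never acts on the first coordinate, and that coordinate stays in $[-\frac12,\frac12]$. $\square$

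The cause is not special to this example. In any MDP the critics are bounded by Lemma 3, so their increments are $O(b(n))$. Also $\sum b(n)c(n)<\infty$, by the Cauchy-Schwarz inequality. If $c$ is nonincreasing and the perturbations are periodic with mean zero, the same summation by parts shows that $\sum c(n)g(n)$ converges, whatever the gradient is.

### 6.2 Perturbations Shared between States

Giving the critic time to settle does not suffice without orthogonality across states. Take $S=\{0,1\}$, $U(0)=U(1)=[0,1]$ and $p\equiv\frac12$, with costs $K(0,a,j)=-a$ and $K(1,a,j)=3a$. Then $G_\pi(0)=2\lambda(\pi)=3\pi_1-\pi_0$, and $M=\{(1,0)\}$.

Let $\Delta(n)\equiv(1,1)$. This is what the two-simulation order $2^{\lceil\log_2N_i\rceil}$ of AB gives when $N_i=1$. Lemma 3 shows that $\epsilon(n)\to0$. For $\delta\le1$, each difference $\pi_i^+(n)-\pi_i^-(n)$ lies in $[\delta,2\delta]$, so
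$$g_0(n)\ge\frac{3\delta-2\delta}{2\delta}+o(1)=\tfrac12+o(1).$$
Hence $\pi_0(n)\to0$ almost surely, whereas $\pi_0=1$ on $M$.

## 7 Conclusions

The convergence theorem for ACA-2 fails for the perturbation sequence with which it was stated. With perturbations that are orthogonal across states and held long enough, convergence follows from a common contraction norm, a change of variables and one descent inequality. For ACA-2HD, this gives the conclusion claimed in AB under the same hypotheses, for all admissible step-sizes and every $L$. For ACA-2H, in which only the perturbations are changed, we also used Assumption (S). We have not determined whether (S) can be dropped for that algorithm. The one-simulation and finite-action algorithms of AB are not treated here.
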